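# An Isoperimetric Inequality for the Capacity of Warm Fermions in Convex Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which hard-walled container of given volume, in dimension $d\ge2$, maximizes the classical capacity of a noiseless channel carrying noninteracting spinless particles with given average energy and number. For bosons, an inequality of Luttinger shows that the ball is always optimal. For fermions, we prove that the ball is the unique best convex container under two conditions: its temperature is at least a fixed, arbitrarily small, fraction of the Fermi temperature, and its radius exceeds a number of thermal wavelengths depending only on that fraction and on $d$. The optimality is exact at finite particle number. We also show that sufficiently cold fermions with a partly filled shell carry more information in a deformed container.

---

The Holevo bound [1] turns the capacity of a noiseless quantum channel into a problem of statistical mechanics. For massive carriers with given average energy and particle number, Sen(De), Sen, Gromek, Bruß, and Lewenstein [2] identified the capacity with the grand-canonical entropy. They also observed numerically that it depends on the trap: a hard-walled box did worse than a periodic one, and a harmonic trap did better than both. The trap is a part of the channel that can be designed, and its shape affects the thermodynamics of a finite gas (see e.g. [3]). It is therefore natural to ask *which container of a given volume carries the most information*.

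For bosons, the answer follows from the isoperimetric inequality for the heat trace [4]. This does not settle the fermionic case, where heat traces enter with alternating signs. The closest results we know concern zero temperature. Larson [5] and Frank and Larson [6] studied the convex domains of given volume that maximize the Riesz means $\sum_j(\mu-\lambda_j)_+$ of the Dirichlet eigenvalues, and showed that they *converge* to a ball as $\mu\to\infty$. Such asymptotics cannot decide between the ball and its small deformations, whose effect is smaller than the error term. Exact optimality of the ball is known for certain small perturbations of the lowest eigenvalue by higher ones [7], but a Fermi gas populates arbitrarily many levels.

In this Letter, we show that the ball is exactly the best convex container for noninteracting fermions, provided that the temperature is at least a fixed fraction of the Fermi temperature and the ball is sufficiently many thermal wavelengths wide. The gas may be strongly degenerate. The proof follows Fuglede's scheme of expanding around the ball [8], which has also been used for large liquid drops [9]. The main task is to make the expansion uniform in the size of the container, for deformations of all wavelengths and for walls with corners. We also show that some condition on the temperature is necessary, because of the Jahn–Teller effect [10].

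Let Alice prepare spinless particles in a bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$, and deliver them to Bob without noise. We put $\hbar^2/2m=k_B=1$ and measure information in nats. The one-particle Hamiltonian $H_\Omega$ is the Dirichlet Laplacian, with eigenvalues $\lambda_j$ and normalized eigenfunctions $\psi_j$. By Ref. [2], the capacity $\mathcal C_{E,N}(\Omega)$ is the largest entropy of a state with average energy $E$ and average particle number $N$. We set it to $-\infty$ if there is no such state.

Let $B$ be the centered ball with $|B|=|\Omega|$, and let $R$ be its radius. Throughout, $T>0$ and $z=e^{\mu/T}$ are the temperature and fugacity of the grand-canonical state *in $B$* with averages $E$ and $N$. Every competitor receives the same $E$ and $N$. The Gibbs variational principle gives
$$\mathcal C_{E,N}(\Omega)\le \frac{E-\mu N}{T}+\ln\Xi_\Omega,\qquad \ln\Xi_\Omega=\mp\operatorname{tr}\ln\big(1\mp ze^{-H_\Omega/T}\big),$$
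with the upper signs for bosons. Equality holds for $B$, so
$$\mathcal C_{E,N}(B)-\mathcal C_{E,N}(\Omega)\ge\ln\Xi_B-\ln\Xi_\Omega. \tag{1}$$

*Bosons.* Luttinger's inequality [4] states that $\operatorname{tr}e^{-tH_\Omega}\le\operatorname{tr}e^{-tH_B}$ for all $t>0$. Since $\ln\Xi_\Omega=\sum_{k\ge1}(z^k/k)\operatorname{tr}e^{-kH_\Omega/T}$, the right side of (1) is nonnegative. The ball is thus optimal for every $T$ and $N$, even among nonconvex containers.

*The cost of a wall.* For fermions, it helps to consider general traces. Let $\mathcal S$ be the space of real Schwartz functions on $[0,\infty)$. We write $\|f\|$ for a Schwartz norm whose order depends only on $d$ and may increase from line to line. For $f\in\mathcal S$, define
$$p_f=\int_{\mathbb R^d}\frac{f(\xi^2)\,d\xi}{(2\pi)^d},\qquad 
\phi_f(y)=\int_{\mathbb R^{d-1}}\frac{f(\xi^2+y)\,d\xi}{(2\pi)^{d-1}},\qquad \sigma_f=\frac{\phi_f(0)}4 .$$
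At fixed volume, maximizing $\operatorname{tr}f(H_\Omega)$ amounts to minimizing the cost of the wall,
$$W_f(\Omega)=p_f|\Omega|-\operatorname{tr}f(H_\Omega).$$

Fix a compact set $\mathcal K\subset\mathcal S$ of functions with $f''>0$ on $[0,\infty)$. These functions are positive and decreasing. We will show that, for $f\in\mathcal K$ and large $R$, the ball minimizes $W_f$ among convex sets. Unless stated otherwise, constants $c,C>0$ depend only on $d$ and $\mathcal K$.

*A good container is almost round.* Consider a sequence of convex sets $\Omega$ and functions $f\in\mathcal K$, with $R\to\infty$ and
$$W_f(\Omega)\le W_f(B)+o(R^{d-1}). \tag{2}$$
We claim that $\Omega/R$, translated to have its barycenter at the origin, converges to the unit ball in Hausdorff distance.

We use Theorem 1.2 of Ref. [6]. For a bounded convex domain of inradius $r$, and $g(\lambda)=(y-\lambda)_+$ with any $y>0$, it states that
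$$\big|W_g(\Omega)-\sigma_g|\partial\Omega|\big|\le C_d\,|\partial\Omega|\,y^{(d+1)/2}(r\sqrt y)^{-1/11}.$$
Integrating against $f''(y)\,dy$ gives
$$\big|W_f(\Omega)-\sigma_f|\partial\Omega|\big|\le C|\partial\Omega|\,r^{-1/11}. \tag{3}$$
In particular, the right side of (2) is $O(R^{d-1})$.

To exclude thin containers, we add an uncertainty principle to the Berezin–Li–Yau argument, in the spirit of Ref. [11]. The unitary Fourier transforms of the eigenfunctions satisfy $\sum_j|\hat\psi_j|^2=(2\pi)^{-d}|\Omega|$ and $\int\xi^2|\hat\psi_j|^2=\lambda_j$. Hence
$$W_f(\Omega)=\sum_j\int\big[f(\xi^2)-f(\lambda_j)-f'(\lambda_j)(\xi^2-\lambda_j)\big]|\hat\psi_j(\xi)|^2d\xi ,$$
where all integrands are nonnegative.

Suppose that, along a subsequence, $\Omega$ lies in a slab of fixed width $\ell$, normal to the last axis. The Cauchy–Schwarz inequality gives
$$|\hat\psi_j(\xi',\xi_d)|^2\le\frac{\ell}{2\pi}\int|\hat\psi_j(\xi',\eta)|^2d\eta .$$
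For each $\xi'$, the set of $\xi_d$ with $|\xi^2-\lambda_j|\le\ell^{-2}$ has length at most $2\sqrt2/\ell$. At least half of the mass of $|\hat\psi_j|^2$ therefore lies outside this shell. Since $f''>0$, we get $W_f(\Omega)\ge c_{\ell,\Lambda}\,n(\Lambda)$, where $n(\Lambda)$ counts the eigenvalues up to $\Lambda$.

On the other hand, $\lambda_j\ge c(j/|\Omega|)^{2/d}$ [11]. We can thus fix $\Lambda$ so that $\sum_{\lambda_j>\Lambda}f(\lambda_j)\le p_f|\Omega|/2$. Then $W_f(\Omega)\ge p_f|\Omega|/2-f(0)n(\Lambda)$. The two lower bounds together give $W_f(\Omega)\ge c_\ell R^d$, contradicting (2).

So the width of $\Omega$ diverges, and by convexity so does its inradius. Now (2), (3), and the isoperimetric inequality give $|\partial\Omega|/|\partial B|\to1$. Convex sets with fixed volume and bounded surface area have bounded diameter. The claim follows from Blaschke's selection theorem and the equality case of the isoperimetric inequality.

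*The cost is almost quadratic in the deformation.* For a small Lipschitz function $u$ on the unit sphere, let
$$\Omega_u=\{x:\ |x|(1+u(\hat x))<R\},\qquad \epsilon=\|u\|_\infty+\|\nabla u\|_\infty ,$$
where $\hat x=x/|x|$. If $\Omega_u$ is convex, then so is $\Omega_{su}$ for $0\le s\le1$, because its defining function is an average of two convex functions. Decompose $u=\sum_lu_l$ into spherical harmonics, and put
$$k_l=\frac{\sqrt{l(l+d-2)}}R,\qquad w(k)=\frac{k^2}{1+k},\qquad 
\|u\|_*^2=R^{d-1}\sum_l\big(1+R^2w(k_l)\big)\|u_l\|_2^2 .$$
Here $k_l$ is the wave number of the ripple $u_l$ on $\partial B$.

Let $f\in\mathcal S$ and $R\ge1$, and let $\epsilon$ be below a dimensional constant. We will prove that, at every $s\in[0,1]$ for which $\Omega_{su}$ is convex,
$$|\partial_sW_f(\Omega_{su})|\le C\|f\|R^{\frac{d-1}2}\|u\|_*,\qquad
|\partial_s^jW_f(\Omega_{su})|\le C\|f\|\,\epsilon^{j-2}\|u\|_*^2\quad(j=2,3). \tag{4}$$

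We start with an estimate on an arbitrary bounded convex domain $D$. Let $A=(a,\rho)$ consist of a real symmetric matrix field and a real scalar field, close to $(I,1)$ in $L^\infty(D)$. Let $H_A=-\rho^{-1}\operatorname{div}a\nabla$, with Dirichlet conditions. For $g\in\mathcal S$ and an indicator function $\chi$, put $\Theta(A)=\operatorname{tr}\chi g(H_A)$. We claim that $\Theta$ is $C^3$, and that its derivatives at $(I,1)$ satisfy
$$\begin{aligned}
|\Theta'(X)|&\le C\|g\|\,\|X\|_1,\\
|\Theta''(X,Y)|&\le C\|g\|\,\|X\|_2\|Y\|_2,\\
|\Theta'''(X,X,X)|&\le C\|g\|\,\|X\|_\infty\|X\|_2^2,
\end{aligned}\tag{5}$$
with $C$ independent of $D$ and $\chi$.

Take $m=8d+8$. Apply the Helffer–Sjöstrand formula [12] to the decaying $(m-1)$-fold antiderivative of $g$, and differentiate. This gives
$$g(\lambda)=\int(\lambda-\zeta)^{-m}\,d\nu(\zeta),$$
where the integral against $|\nu|$ of any prescribed power of $1+|\zeta|+|\operatorname{Im}\zeta|^{-1}$ can be bounded by $C\|g\|$. It suffices to treat $(\lambda-\zeta)^{-m}$, allowing such powers in all bounds.

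We have $(H_A-\zeta)^{-1}=G_A\rho$, where $G_A=(-\operatorname{div}a\nabla-\zeta\rho)^{-1}$ depends smoothly on $A$ as a map $H^{-1}\to H_0^1$. The embedding $H^1_0\subset L^2$ lies in the Schatten class of order $2d$. Hence $(G_A\rho)^m$ is smooth in trace norm, which gives the differentiability.

Write $G=(H_D-\zeta)^{-1}$, $K=(H_D+1)^{-1}$, and $\mathcal Dv=(v,\nabla v)$. Comparison with a supporting half-space gives $|Kv(x)|\le\min(\delta,1)\|v\|_\infty$, where $\delta=\operatorname{dist}(x,\partial D)$. The interior gradient estimate on a ball of radius $\min(\delta,1)$ then gives $\|\mathcal DKv\|_\infty\le C\|v\|_\infty$. Comparison with the whole space bounds $K^d:L^2\to L^\infty$. Using the spectral theorem and iterating $G=K+(1+\zeta)KG$, we obtain bounds independent of $D$ for
$$\mathcal DG\mathcal D^*:L^2\to L^2,\qquad G^d:L^2\to L^2\cap L^\infty,\qquad \mathcal DG:L^2\cap L^\infty\to L^2\cap L^\infty. \tag{6}$$

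A derivative of order $j\le3$ of $\operatorname{tr}\chi(G_A\rho)^m$ is a finite sum of traces of cyclic words. Each word contains at least $m$ factors $G$, exactly $j$ vertices $\mathcal D^*V\mathcal D$, and at most one further factor $\chi$. Each $V$ is bounded pointwise by $1+|\zeta|$ times one of the perturbations. Some run of consecutive $G$'s has length at least $2d+2$, and we cut the word in the middle of this run.

By (6), the product from the cut up to the nearest $V$ maps $L^2$ to $L^\infty$. After multiplication by $V$, it has Hilbert–Schmidt norm $O(\|V\|_2)$. The same holds for the adjoint of the product on the other side of the cut. Everything else is bounded in operator norm, with a third vertex contributing $\|V\|_\infty$. This proves (5) for $j=2,3$. For $j=1$, we share the single $V$ between the two sides as two factors of size $|V|^{1/2}$.

To apply (5), extend $u$ into $B$ with the heat semigroup of the sphere:
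$$U(x)=(e^{\tau^2\Delta}u)(\hat x),\qquad \tau=\min(R-|x|,1)/R .$$
Put $M=|U|+|x||\nabla U|$. The standard bounds $\|\nabla e^{\tau^2\Delta}u\|_\infty+\|\partial_\tau e^{\tau^2\Delta}u\|_\infty\le C\|\nabla u\|_\infty$ give $M\le C\epsilon$. Let $L_n=\{x\in B:|x|>R-n\}$, with $n\ge1$. Expanding in harmonics, and using
$$\int_0^1(k^2+4y^2k^4)e^{-2y^2k^2}dy+k^2e^{-2k^2}\le Cw(k),$$
we find
$$\int_{L_n}M^2\le Cn\|u\|_*^2. \tag{7}$$

The map $\Phi_s(x)=x/(1+sU(x))$ sends $B$ onto $\Omega_{su}$, with bi-Lipschitz constant $1+O(\epsilon)$. Fix $s_0$ such that $D=\Omega_{s_0u}$ is convex. Pulling the Laplacian on $\Omega_{su}$ back by $\Phi_s\Phi_{s_0}^{-1}$ gives coefficients $A_s=(a_s,\rho_s)$ on $D$, with $\rho_s$ the Jacobian. They satisfy $A_{s_0}=(I,1)$, and $|\partial_s^jA_s|\le CM(x)^j$ at the point $\Phi_{s_0}(x)$.

A direct application of (5) would lose a factor $R$, since $M$ extends into the bulk. We avoid this loss by finite propagation speed, which holds for bounded measurable coefficients [13]. Write $f(\lambda)=\int F(t)\cos(t\sqrt\lambda)\,dt$, with $F$ an even Schwartz function. A smooth even dyadic partition of unity in $t$ gives $f=\sum_{n=1,2,4,\dots}g_n$, where $g_n$ involves only $|t|\le n$ and $\|g_n\|\le Cn^{-2}\|f\|$.

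At distance greater than $n$ from the wall, the diagonal of the kernel of $g_n(H_{\Omega_{su}})$ equals $p_{g_n}$. Hence, with $\chi$ the indicator of $\Phi_{s_0}(L_{2n})$,
$$W_{g_n}(\Omega_{su})=p_{g_n}\int\chi\rho_s-\operatorname{tr}\chi g_n(H_{A_s}).$$
The wave speed for coefficients near $(I,1)$ is below $2$, so this expression depends only on the coefficients in $\Phi_{s_0}(L_{6n})$. We may replace $A_s$ by $(I,1)$ elsewhere. The chain rule, (5), and (7) now give (4) for $g_n$, with $n\|g_n\|$ in place of $\|f\|$. For the first derivative we also use the Cauchy–Schwarz inequality. Summing over $n$ proves (4).

*Every ripple raises the cost.* By (4) and rotation invariance, the first variation of $W_f$ at $B$ is a multiple of $\int u$. We can therefore choose $\kappa$ so that
$$\mathcal L(u)=W_f(\Omega_u)-\kappa|\Omega_u|$$
is stationary at $u=0$. Taking $u$ constant in (4) gives $|\kappa|\le C\|f\|/R$. Since $|\Omega_u|=(R^d/d)\int(1+u)^{-d}$, the bounds (4) also hold for $\mathcal L$. Its Hessian is $O(d)$ invariant, and so has the form
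$$Q_f(u)=R^{d+1}\sum_lq_l(f)\|u_l\|_2^2,\qquad |q_l(f)|\le C\|f\|\big(R^{-2}+w(k_l)\big). \tag{8}$$
Translation invariance gives $q_1(f)=0$.

We compare $q_l$ with the stiffness of a flat wall,
$$m_f(k)=\frac1{4\pi}\int_0^1\frac{d\alpha}{b^{3/2}}\int_0^{bk^2}\phi_f(y)\,dy,\qquad b=\alpha(1-\alpha). \tag{9}$$
We claim that, uniformly for $f$ in compact subsets of $\mathcal S$,
$$\sup_{l\ge1}\frac{|q_l(f)-m_f(k_l)+m_f(k_1)|}{w(k_l)}\longrightarrow0\qquad(R\to\infty). \tag{10}$$

The integral $\int_0^1b^{-3/2}\min(1,bk^2)\,d\alpha$ is comparable to $w(k)$, so $|m_f(k)|\le C\|f\|w(k)$. Also, $R^{-2}\le2w(k_l)$ for $l\ge1$. By (8), the linear functionals of $f$ in (10) are therefore equicontinuous. The exponentials $e^{-t\lambda}$, $t>0$, span a dense subspace of $\mathcal S$, because a tempered distribution on the half-line is determined by its Laplace transform. It thus suffices to prove (10) for $f=e^{-t\lambda}$. While doing so, we let constants depend on $t$.

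For $x,y\in\partial B$, let $\gamma_s(x,y)$ be the normal derivative, in both variables, of the heat kernel $p_s$ of $B$. Let $v$ be the geodesic distance between $x$ and $y$. Uniformly for $0<s\le t$,
$$s^{1+d/2}\gamma_s(x,y)=(4\pi)^{-d/2}e^{-v^2/4s}+o(1)\,e^{-cv^2/s}\qquad(R\to\infty). \tag{11}$$
Indeed, by scaling we may take $s=1$. The heat kernels of balls tangent at a fixed point increase to that of the half-space, and are bounded by the free Gaussian. Boundary Schauder estimates in each variable transfer the Gaussian bound and the locally uniform convergence to the normal derivatives. The half-space value follows from the method of images.

For an outward displacement $h$ of a smooth wall, Hadamard's formulas [14] read
$$\delta\operatorname{tr}e^{-tH}=t\int\gamma_t(x,x)h(x)\,dx,\qquad
\delta p_t(x,x')=\int_0^t\!\!\int\partial_np_s(x,y)\,\partial_np_{t-s}(y,x')\,h(y)\,dy\,ds .$$
Apply them in succession to two smooth deformations with disjoint supports. Boundary regularity allows normal differentiation of the second formula on the undeformed part of the wall. The mixed derivative of the volume vanishes, and that of the heat trace has the kernel
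$$J(x,y)=t\int_0^t\gamma_s(x,y)\gamma_{t-s}(x,y)\,ds .$$
By (11), $J=J_\infty(v)+o(1)v^{-d}e^{-cv^2}$. Here $J_\infty$ is the half-space kernel, and $J_\infty\le Cv^{-d}e^{-cv^2}$.

On pairs with disjoint supports, the bilinear form of $Q_f$ thus agrees with that of
$$\frac{R^2}2\iint J(x,y)\big(u(\hat x)-u(\hat y)\big)^2dx\,dy=R^{d+1}\sum_la_l\|u_l\|_2^2,\qquad
a_l=\int_{\partial B}J(x,y)\Big[1-P_l\Big(\cos\frac vR\Big)\Big]dy .$$
Here we used the Funk–Hecke formula, and $P_l$ is the zonal polynomial with $P_l(1)=1$. Bernstein's inequality gives $0\le1-P_l\le C\min(1,k_l^2v^2)$, so $a_l=O(w(k_l))$.

The difference of the two forms is local and $O(d)$ invariant. It is therefore given by an invariant differential operator, that is, by a polynomial in the spherical Laplacian. At fixed $R$ its eigenvalues are $O(l)$, so the polynomial is constant. Since $q_1=0$, we conclude that $q_l=a_l-a_1$.

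We next show that, uniformly in $l\ge1$,
$$a_l=\int_{\mathbb R^{d-1}}J_\infty(|y|)(1-\cos k_ly_1)\,dy+o(w(k_l)). \tag{12}$$
It is enough to consider sequences along which $k_l$ converges in $[0,\infty]$. Use polar coordinates with radial variable $v'=(1+k_l)v$, and divide both integrals by $w(k_l)$. Both integrands are then bounded by $C/(1+v'^2)$.

If $k_l\to0$, Taylor's formula shows that $1-P_l$ and the angular average of $1-\cos k_ly_1$ are both asymptotic to $k_l^2v^2/[2(d-1)]$. Otherwise $l\to\infty$, and we use the Mehler–Heine formula [15]: $P_l(\cos(x/l))$ converges, locally uniformly in $x$, to the average of $\cos(x\omega_1)$ over $\omega\in S^{d-2}$. In either case the difference of the integrands tends to zero pointwise. Dominated convergence proves (12).

The integral over $y$ in (12) is Gaussian. Substituting $s=\alpha t$ in $J_\infty$, we obtain
$$(4\pi t)^{-(d+1)/2}\int_0^1b^{-3/2}\big(1-e^{-tbk_l^2}\big)\,d\alpha .$$
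This is (9) for $f=e^{-t\lambda}$, which completes the proof of (10).

Formula (9) shows that the stiffness is positive at *every* wave number whenever $f$ is positive. Uniformly for $f\in\mathcal K$, it gives $m_f(k)\ge cw(k)$, and $m_f(k)=\sigma_fk^2(1+O(k^2))$ as $k\to0$. Moreover, $k_1\to0$, and $k_1^2<k_l^2/2$ for $l\ge2$. For large $R$ we therefore have $m_f(k_1)\le\frac34m_f(k_l)$ for all $l\ge2$. By (10),
$$q_l(f)\ge c\,w(k_l)\qquad(l\ge2). \tag{13}$$

*Warm fermions carry the most information in a ball.* Define the asymmetry $\mathcal A(\Omega)=\min_x|\Omega\triangle(B+x)|/|B|$, which vanishes for a convex domain only if it is a ball. Suppose that a sequence of convex sets, with $R\to\infty$ and $f\in\mathcal K$, satisfied
$$W_f(\Omega)-W_f(B)<\delta R^{d-1}\mathcal A(\Omega)^2,\qquad\delta\to0 .$$
Then (2) holds, so after centering, $\Omega=\Omega_u$ with $u\to0$ uniformly. The convex functions $|x|(1+u(\hat x))$ converge to $|x|$, and hence their subgradients converge uniformly on the sphere. Thus $\epsilon\to0$.

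The volume and barycenter conditions are
$$\int\big[(1+u)^{-d}-1\big]=0,\qquad \int\hat x\,(1+u)^{-d-1}=0 .$$
They give $\|u_0\|_2+\|u_1\|_2\le C\epsilon\|u\|_2$. Apply Taylor's formula to $\mathcal L$ along the convex sets $\Omega_{su}$. By (4), (8), and (13),
$$W_f(\Omega)-W_f(B)\ge\tfrac12Q_f(u)-C\epsilon\|u\|_*^2\ge c\|u\|_*^2\ge c'R^{d-1}\mathcal A(\Omega)^2,$$
a contradiction. We have proved

**Theorem 1.** *Let $d\ge2$, and let $\mathcal K$ be a compact set of Schwartz functions on $[0,\infty)$ with $f''>0$. There are $R_0,c>0$ such that, for $f\in\mathcal K$, a ball $B$ of radius $R\ge R_0$, and any convex domain $\Omega$ of the same volume,*
$$\operatorname{tr}f(H_\Omega)\le\operatorname{tr}f(H_B)-cR^{d-1}\mathcal A(\Omega)^2 .$$

Let us return to the channel. The Fermi temperature is $T_f=4\pi^2\big(N/(\omega_d|B|)\big)^{2/d}$, where $\omega_d$ is the volume of the unit ball. Assume that $T\ge\theta T_f$ and $R\sqrt T\ge1$. Every level below $\mu$ is at least half occupied. Counting the levels of an inscribed cube therefore gives $\mu\le C_d\max(T_f,R^{-2})$. Hence $z\le z_1$, where $z_1$ depends only on $d$ and $\theta$.

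The functions $f_z(\lambda)=z^{-1}\ln(1+ze^{-\lambda})$ with $0<z\le z_1$, together with $f_0=e^{-\lambda}$, form a compact subset of $\mathcal S$. They satisfy $f_z''=e^{-\lambda}/(1+ze^{-\lambda})^2>0$. After multiplying all lengths by $\sqrt T$, Theorem 1 yields
$$\ln\Xi_B-\ln\Xi_\Omega\ge cz(R\sqrt T)^{d-1}\mathcal A(\Omega)^2.$$
Finally, $N\le z\operatorname{tr}e^{-H_B/T}\le Cz(R\sqrt T)^d$. With (1), we obtain

**Theorem 2.** *For $d\ge2$ and $\theta>0$, there are $R_0,c>0$, depending only on $d$ and $\theta$, with the following property. Suppose that noninteracting spinless fermions in the ball $B$ have average number $N$, average energy $E$, and temperature $T$, with $T\ge\theta T_f$ and $R\sqrt T\ge R_0$. Then every convex container $\Omega$ of the same volume satisfies*
$$\mathcal C_{E,N}(\Omega)\le\mathcal C_{E,N}(B)-\frac{cN}{R\sqrt T}\,\mathcal A(\Omega)^2 .$$
*In particular, the ball is the unique best convex container, up to translation.*

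Since $R^2T_f$ is proportional to $N^{2/d}$, the theorem covers all sufficiently large $N$ at any fixed $T/T_f>0$. It also covers all $N\ge1$ at once when $T/T_f$ exceeds a dimensional constant.

*Cold fermions in an open shell.* Now fix $B$ and an integer $N$ with $\lambda_N(B)=\lambda_{N+1}(B)$. We call the corresponding eigenspace the Fermi shell. Being degenerate, it contains an eigenfunction whose angular part $Y$ is a nonconstant real spherical harmonic. We include this function in the eigenbasis.

Deform $B$ smoothly, with normal velocity $h=Y^2-\langle Y^2\rangle$, where the brackets denote the spherical average. Restore the volume by a dilation of size $1+O(s^2)$. The resulting container is convex for small $s$. Transporting the $\psi_j$ unitarily gives orthonormal orbitals with energies
$$\lambda_j+se_j+O(s^2\lambda_j),\qquad e_j=-\int_{\partial B}|\partial_n\psi_j|^2h ,$$
uniformly in $j$. By rotation invariance, the $e_j$ sum to zero in each eigenspace. The sum $\Gamma$ of $e_j^2$ over the Fermi shell is positive, because $\int Y^2h>0$.

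Let Alice fill these orbitals independently, with the Fermi–Dirac occupations of the ball at temperature $T'$ and average number $N$. In the Fermi shell, she changes the occupations by $-\eta e_j$, which preserves $N$. Her codewords are orthogonal, so the information she transmits is the entropy $S'$ of their mixture. Writing $E_B$ and $S_B$ for the equilibrium values in the ball, her energy and entropy satisfy
$$|E'-E_B(T')+\eta s\Gamma|\le Cs^2E_B(T'),\qquad 
S'=S_B(T')-\frac{\eta^2\Gamma}{2n'(1-n')}+O(\eta^3).$$
Here $n'$ is the equilibrium occupation in the Fermi shell at $T'$, and $C$ depends only on the deformation.

Let $n$ be that occupation at $T$, and take $\eta=n(1-n)s/T$. Since $dE_B/dT>0$, we can choose $T'=T+O(s^2)$ so that $E'=E=E_B(T)$. Using $dS_B=dE_B/T$, we find
$$S'-S_B(T)\ge\Big[\frac{n(1-n)\Gamma}{2T^2}-\frac{CE}T\Big]s^2+O(s^3).$$
As $T\to0$, the energy stays bounded, and $n$ tends to the filling fraction of the shell, which lies strictly between $0$ and $1$. The bracket is then positive. This gives

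**Theorem 3.** *Let $d\ge2$, and let $N$ be an integer with $\lambda_N(B)=\lambda_{N+1}(B)$. For every $T>0$ below a threshold depending on $N$ and $B$, some smooth convex container of the same volume has a strictly larger fermionic capacity than $B$, at the same $E$ and $N$.*

In three dimensions, the ball has $O(\lambda)$ distinct levels below $\lambda$, and of order $\lambda^{3/2}$ states. Theorem 3 therefore applies to all but $O(N_0^{2/3})$ of the integers $N\le N_0$. The same orbitals show that $\sum_j(\mu-\lambda_j)_+$ increases to first order in $|s|$ whenever $\mu$ is a degenerate level of the ball. So the convergence proved for this sum in Refs. [5,6] cannot be upgraded to equality for all large $\mu$, in contrast with the smooth traces of Theorem 1.

Our proof of Theorem 2 uses convexity twice: to bring competitors close to the ball, and in the gradient bound behind (6). We do not know whether a nonconvex container can do better. The constant $R_0$ comes from compactness and is not explicit, and we have not located the temperature at which the ball loses its optimality.

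In summary, the ball is always the best hard-walled container for noninteracting bosons. For noninteracting fermions, it is exactly the best convex container at any fixed positive fraction of the Fermi temperature, once the particle number is large enough. With an open shell and at sufficiently low temperature, a deformed container carries more information.
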